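# Beyond the Quantisation Barrier: Quasi-Monte Carlo for Minimum 2-Wasserstein Estimation of Smooth Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model can be fitted to $m$ observations by minimising the 2-Wasserstein distance between the data and $n$ simulations driven by fixed inputs. If the model has intrinsic dimension $k\ge2$, no $n$ points approximate it better than order $n^{-1/k}$, which suggests that quasi-Monte Carlo (QMC) cannot help. We show that, for well-specified, smooth and strongly identifiable models, this error need only reach the estimator through its square. For injective generators, QMC gives the error $m^{-1/2}+\min(n,m)^{-2/k}$ up to subpolynomial factors, and no point set improves these exponents over the class. For $k=2,3$, it follows from our analysis that $m^{k/4+\epsilon}$ simulations give the same Gaussian limit as exact access to the model, whereas Monte Carlo needs $n\gg m$ unless this limit is degenerate. For generators with more than $k$ inputs, QMC can be polynomially worse than Monte Carlo. Under a further smoothness condition, we construct a randomised point set which restores the budget $m^{k/4+\epsilon}$ for any fixed number of inputs.

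## 1 Introduction

Many statistical models can be simulated even though their likelihood cannot be evaluated. Such a model $\mathbb P_\theta$ is the law of $G_\theta(u)$, where $u$ is uniform on $(0,1)^s$ and the generator $G_\theta$ takes values in $\mathbb R^d$. Minimum distance estimation and approximate Bayesian computation (ABC) compare $m$ observations with $n$ simulations at each candidate parameter. Simulation is often the dominant cost, so one wants to know how small $n$ can be before the inference deteriorates.

Niu, Meier and Briol [17] proposed replacing Monte Carlo (MC) inputs by a QMC point set. They obtained errors of order nearly $n^{-1}$ for the maximum mean discrepancy, the Sinkhorn divergence and the one-dimensional 1-Wasserstein distance, which suggests taking $n\approx\sqrt m$. For the Wasserstein distance in higher dimensions, they observed that quantisation rules out such a rate. Yet in their bivariate experiment the Wasserstein *estimator* clearly benefited from QMC. This raises the question of whether the barrier applies to inference at all.

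We answer this question for the 2-Wasserstein distance, in well-specified, smooth and strongly identifiable models of intrinsic dimension $k\ge2$. For an injective generator with QMC inputs, the simulation error of the estimator is at most $n^{-2/k+o(1)}$ (Theorem 2). Moreover, $m^{1/2+\epsilon}$ simulations when $k=2$, and $m^{3/4+\epsilon}$ when $k=3$, are asymptotically as good as infinitely many (Theorem 3). No choice of points or weights lowers these exponents in the worst case (Theorem 4). For $k\ge4$, MC already attains the optimal exponent.

Many simulators have more inputs than intrinsic dimensions, and low star discrepancy is then insufficient. We give a Gaussian model and a QMC point set with $n=m$ for which the error is at least $m^{-1/3-o(1)}$, while MC achieves $m^{-1/2}$ (Proposition 2). We also construct a model-independent, equally weighted point set which recovers the exponents above, with an arbitrarily small loss, for all generators satisfying Assumption 2.

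The difficulty is specific to simulation. Changing $\theta$ changes the law $\mathbb P_\theta$, but it also stirs the simulated points by a motion that leaves the law unchanged. The exact model does not see this stirring. The discrete matching cost does, and that cost is much larger than the statistical signal $1/m$. We transfer the stirring to the data and control it with a concentration inequality (Theorem 5): a measure-preserving flow of size $\eta$, applied to every point of a Gaussian sample, changes a 1-Lipschitz statistic by order $\sqrt\eta$, whatever the sample size.

Section 2 reviews the estimator and earlier work, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Background

### 2.1 Inference with the Wasserstein Distance

Let $\Theta\subset\mathbb R^p$, and let $\mathbb Q^m$ be the empirical measure of observations $y_1,\dots,y_m$. Given inputs $u_1,\dots,u_n$, which are reused for every $\theta$, set
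$$\mathbb P_\theta^n=\frac1n\sum_{i=1}^n\delta_{G_\theta(u_i)},\qquad F(\theta)=W_2^2(\mathbb P^n_\theta,\mathbb Q^m),\qquad \hat\theta\in\arg\min_{\Theta}F .$$
Here $W_2^2(\mu,\nu)$ is the minimum of $\int|x-y|^2d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. We write $\hat\theta^\infty$ for the infeasible minimiser of $W_2(\mathbb P_\theta,\mathbb Q^m)$. With fixed inputs, the ABC pseudo-posterior at tolerance $\varepsilon$ is the prior conditioned on $\{F\le\varepsilon^2\}$.

### 2.2 Existing Results

**Estimators.** Bassetti, Bodini and Regazzini [5] proved consistency of minimum Wasserstein estimators. Bernton et al. [6] obtained a limit law for $W_1$ on the line. They left open the multivariate case and, for their expected-distance estimator, the rate in the number of simulations. García Trillos, Jaffe and Sen [12] study the sensitivity of $\hat\theta^\infty$ through the Wasserstein information of Li and Zhao [14]. For finitely many moments, the variance inflation caused by MC is classical [16], and Forneron [10] showed that scrambling can remove it.

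**Transport costs.** Empirical transport costs can converge at rate $n^{-2/d}$ [15]. Since the population loss is locally quadratic, such bounds only locate its minimiser to within $n^{-1/d}$. Finer results on matching use linearisation and flows [2, 21], and Feng and Mordant [9] study fluctuations of the semi-discrete cost on the torus. Our treatment of the gradient part of the motion follows this linearisation idea. We know of no earlier limit theory for the fully discrete multivariate estimator with $n\ll m$.

As a baseline, we record the usual consequence of the triangle inequality.

**Proposition 1 (classical).** *If $W_2(\mathbb P_\theta,\mathbb P_{\theta^*})\ge c|\theta-\theta^*|$ on $\Theta$, then every $\theta$ with $F(\theta)\le F(\theta^*)+\eta^2$ satisfies*
$$c|\theta-\theta^*|\le 2\sup_{\theta'}W_2(\mathbb P^n_{\theta'},\mathbb P_{\theta'})+2W_2(\mathbb Q^m,\mathbb P_{\theta^*})+\eta .$$

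In our setting the right-hand side is at least of order $n^{-1/k}$ for every point set.

## 3 Sample Complexity of the Estimator

**Notation.** Throughout, $m\to\infty$ and $\log n\asymp\log m$, with all dimensions fixed. We write $X\preceq Y$ if $\Pr(|X|\le m^\epsilon Y)\to1$ for every $\epsilon>0$. When such a bound is uniform in $\theta$, the quantifier over $\theta$ is inside the probability. The standard Gaussian measure on $\mathbb R^k$ is $\gamma_k$, and $\Phi^{-1}$ is the normal quantile function applied coordinatewise.

A smooth function of $z$, or of $(\theta,z)$, is *tame* if it and each of its partial derivatives are $O(e^{\epsilon|z|^2})$ for every $\epsilon>0$, uniformly in $\theta\in\Theta$. This allows exponential growth, and is analogous to Owen's boundary growth condition [19].

### 3.1 Point Sets

A *QMC point set* has star discrepancy $D^*\le Cn^{-1}(\log n)^C$ and lies in $[n^{-C},1-n^{-C}]^s$, for some constant $C$. Random sets qualify if this holds with probability tending to one. The boundary condition is automatic when each point is marginally uniform, as in randomised QMC.

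Our second construction stays close to MC in relative entropy while integrating smooth functions almost as well as QMC. It is related to online thinning [8] and the self-balancing walk [1].

Fix $\kappa\in(0,1/2)$. Let $f:\mathbb R^s\to\mathbb R^K$ list the functions $\cos(a\cdot\omega/\log n)$ and $\sin(a\cdot\omega/\log n)$, for $a\in\mathbb Z^s$ with $|a|_\infty\le n^{\kappa/s}$, each centred under $\gamma_s$ and divided by $2\sqrt K$. Thus $K\asymp n^\kappa$ and $|f|\le1$. Let $\Gamma=\mathrm{Cov}_{\gamma_s}(f)$.

Split the $n$ indices into blocks, each taking half of the remaining indices, rounded up. The block sizes $b_1,\dots,b_T$ satisfy $b_j\le3b_{j+1}$, $b_T=1$ and $T\asymp\log n$. Put $\lambda=KT^2$ and $\alpha_1=0$. For $j=1,\dots,T$:

1. Draw the $\omega_i$ in block $j$ independently from $(1-\alpha_j\cdot f)\,\gamma_s$.
2. Set $N_j=b_j\Gamma\alpha_j+\sum_{i\in\text{block }j}f(\omega_i)$.
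3. If $j<T$, set $\alpha_{j+1}=(b_{j+1}\Gamma+\lambda I)^{-1}N_j$, and reset it to $0$ if its norm exceeds $1$.

We call $u_i=\Phi(\omega_i)$ a *$\kappa$-balanced point set*. Constructing it requires no calls to the generator.

### 3.2 Technical Assumptions

**Assumption 1 (model).** *The set $\Theta$ is compact, and the data are IID from $\mathbb P_{\theta^*}$ with $\theta^*$ in its interior. Furthermore:*

1. *$W_2(\mathbb P_\theta,\mathbb P_{\theta^*})\ge c|\theta-\theta^*|$ on $\Theta$, for some $c>0$.*
2. *For some $k\ge2$, $\mathbb P_\theta$ is the image of $\gamma_k$ under a tame family $H_\theta:\mathbb R^k\to\mathbb R^d$.*
3. *For every $\epsilon>0$, the map $h=H_{\theta^*}$ satisfies $|z-z'|\le C_\epsilon e^{\epsilon(|z|^2+|z'|^2)}|h(z)-h(z')|$.*

The model may be unbounded, or supported on a $k$-dimensional manifold with $k<d$. The map $H_\theta$ need not be computable.

**Assumption 2 (generator).** *We have $G_\theta=H_\theta\circ\Pi_\theta\circ\Phi^{-1}$. The family $\Pi_\theta:\mathbb R^s\to\mathbb R^k$ is tame, maps $\gamma_s$ to $\gamma_k$, and satisfies $|\Pi_\theta(\omega)|\le C(1+|\omega|)$. For $\omega\sim\gamma_s$, the conditional mean velocity*
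$$\bar w_\theta(z)=\mathbb E[\partial_\theta\Pi_\theta(\omega)\mid\Pi_\theta(\omega)=z]$$
*has a tame version.*

We call the generator *injective* if $s=k$ and $\Pi_\theta$ is the identity. The remaining conditions in Assumption 2 are then automatic.

**Assumption 3 (inputs).** *The inputs are independent of the data, and one of the following holds.*

*(a) The generator is injective and the inputs form a QMC point set. In this case put $E_n=1$.*

*(b) Each $u_i$ has density at most $2$, and the joint law of the inputs has relative entropy at most $E_n\in[1,\sqrt n]$ with respect to IID uniforms.*

MC satisfies (b) with $E_n=1$. Balanced point sets satisfy it with $E_n=O(n^\kappa\log n)$, by Lemma 3.

### 3.3 Upper Bounds

Lemma 1 provides tame maps $\xi,w,\psi$ such that
$$\partial_\theta H_{\theta^*}=\xi+Dh\,w,\qquad \xi^\top Dh=D\psi, \tag{1}$$
where the columns of $w$ are divergence-free with respect to $\gamma_k$. Thus $\xi$ changes the law and $w$ only stirs it. Define
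$$J=\int\xi^\top\xi\,d\gamma_k,\qquad \Sigma=J^{-1}\,\mathrm{Cov}_{\gamma_k}(\psi)\,J^{-1}.$$
The matrix $J$ is positive definite. When $k=d$, $\psi\circ h^{-1}$ and $J$ are the Wasserstein score and information of [14].

Write $y_j=h(Z_j)$ with $Z_j\sim\gamma_k$, let $\omega_i=\Phi^{-1}(u_i)$, and set
$$\Delta=\frac1m\sum_{j}\psi(Z_j)-\frac1n\sum_{i}\psi(\Pi_{\theta^*}(\omega_i)),\qquad \delta=(E_n/n)^{1/k}+m^{-1/k}.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, and fix $c>0$. Uniformly over $t=|\theta-\theta^*|\le m^{-c}$,*
$$F(\theta)-F(\theta^*)-(\theta-\theta^*)^\top J(\theta-\theta^*)+2(\theta-\theta^*)^\top\Delta\ \preceq\ t(\delta+t)^2+(\delta+t)\sqrt{t/m}.$$

The matching cost $F(\theta^*)$ can be of order $\delta^2$, but it is almost constant near $\theta^*$. To leading order, the inputs only have to integrate the single function $\psi$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

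1. *For an injective generator and a QMC point set, $|\hat\theta-\theta^*|\preceq m^{-1/2}+(n\wedge m)^{-2/k}$.*
2. *For a $\kappa$-balanced point set, $|\hat\theta-\theta^*|\preceq m^{-1/2}+m^{-2/k}+n^{-2/k+2\kappa}$.*
3. *For MC, $|\hat\theta-\theta^*|\preceq (n\wedge m)^{-1/2}+(n\wedge m)^{-2/k}$.*

These exponents depend on neither $s$ nor $d$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $k\in\{2,3\}$.*

1. *Let $n\ge m^{k/4+\epsilon}$ for some $\epsilon>0$. Use either a QMC point set with an injective generator, or a $\kappa$-balanced point set with $\kappa$ small enough in terms of $\epsilon$. Then*
$$\sqrt m(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma),\qquad \hat\theta-\hat\theta^\infty=o_P(m^{-1/2}).$$
2. *For MC, $(n^{-1}+m^{-1})^{-1/2}(\hat\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma)$.*

When $\Sigma\ne0$, MC therefore needs $n/m\to\infty$ to match the infeasible estimator. The smaller budget also suffices for ABC to concentrate at the parametric rate.

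**Corollary 1.** *In the setting of Theorem 3.1, take a prior whose density is continuous and positive at $\theta^*$, and let $\varepsilon^2=\min F+b/m$ for fixed $b>0$. The ABC law of $\sqrt m(\theta-\hat\theta)$ converges in total variation, in probability, to the uniform law on $\{x:x^\top Jx\le b\}$.*

These results are proved in Appendices B.2 and B.3.

### 3.4 Lower Bounds

The term $m^{-1/2}$ is unavoidable, as the Gaussian location model shows. The other term is unavoidable too, even for points tailored to the true model.

**Theorem 4.** *For every $k\ge2$ there are a model satisfying Assumption 1, with an injective generator, and a constant $c>0$ with the following property. For all $n,m$ and all inputs independent of the data, with arbitrary probability weights also independent of the data,*
$$\Pr\big(|\hat\theta-\theta^*|\ge c\,(n\wedge m)^{-2/k}\big)\ge\tfrac12 .$$

In this model, root-$m$ consistency requires $n\gtrsim m^{k/4}$ and fails for every $n$ when $k\ge5$. Finally, injectivity cannot be removed from Theorem 2.1.

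**Proposition 2.** *There are a model satisfying Assumptions 1 and 2, with $k=d=3$ and $s=4$, and QMC point sets of even size $n=m$, such that $\Pr(|\hat\theta-\theta^*|\ge m^{-1/3-\epsilon})\to1$ for every $\epsilon>0$. With MC and $n=m$, the error is $O_P(m^{-1/2})$.*

Both results are proved in Appendix B.4.

## 4 Examples

We verify the regularity conditions for two classes of models. Identifiability, Assumption 1.1, must be checked for the parametrisation at hand.

### 4.1 Multivariate g-and-k Models

Here $H_\theta$ applies
$$q(x)=\theta_1+\theta_2\big(1+0.8\tanh(\theta_3x/2)\big)(1+x^2)^{\theta_4}x$$
to each coordinate of $V_\theta^{1/2}z$, where $V_\theta$ is a smooth positive definite correlation matrix. All derivatives grow at most polynomially. Suppose $\theta_2^*>0$ and $\theta_4^*\ge0$. The bound $|\tanh y+y\,\mathrm{sech}^2y|\le1.2$ gives $q'\ge0.04\,\theta_2^*$ at $\theta^*$. Hence Assumptions 1.2 and 1.3 hold with $k=d$, and the generator is injective.

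### 4.2 Simulators Observed with Gaussian Noise

Let the output be $X=g_\theta(\omega')+\zeta$, where $\omega=(\omega',\zeta)$ is standard Gaussian and $\omega'$ has any dimension. Assume that $g$ is tame, and that $g$ and its $\theta$-derivatives of every order are bounded.

Define the Rosenblatt map $\mathsf T_\theta(x)_j=\Phi^{-1}(F_j(x))$, where $F_j$ is the conditional distribution function of $X_j$ given the preceding coordinates. Each $F_j$ is a mixture of the functions $\Phi(x_j-g_j)$, so $\mathsf T_\theta(x)-x$ is bounded.

Let $\varphi$ be the normal density. Differentiating the mixture bounds each derivative of $F_j$ of positive order by $Ce^{C|x|}\varphi(\mathsf T_\theta(x)_j)$. It also gives $\partial_jF_j\ge ce^{-C|x|}\varphi(\mathsf T_\theta(x)_j)$. The derivatives of the triangular map $\mathsf T_\theta$, and those of its inverse, therefore grow at most exponentially. By Bayes' formula, so do those of $\mathbb E[\partial_\theta g_\theta\mid X=x]$.

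Assumptions 1.2, 1.3 and 2 thus hold with $k=d$, $H_\theta=\mathsf T_\theta^{-1}$ and $\Pi_\theta(\omega)=\mathsf T_\theta(X)$.

## 5 Conclusion

For the smooth, well-specified models studied here, the exponent of the simulation budget for minimum 2-Wasserstein estimation is $k/4$ when $k\in\{2,3\}$. QMC attains it for injective generators, and balanced point sets attain it more generally. For $k\ge4$, no point set improves on the worst-case exponent of MC.

The proofs use the quadratic cost, smoothness and correct specification. In particular, they do not cover the $W_1$ experiment of [17], and they give no useful finite-sample constants. We also do not know whether scrambled nets can replace balanced point sets when $s>k$.

## References

[1] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

[2] L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Relat. Fields* 173, 2019.

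[3] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] A. Banyaga. *The Structure of Classical Diffeomorphism Groups*. Kluwer, 1997.

[5] F. Bassetti, A. Bodini, E. Regazzini. On minimum Kantorovich distance estimators. *Statist. Probab. Lett.* 76, 2006.

[6] E. Bernton, P. E. Jacob, M. Gerber, C. P. Robert. On parameter estimation with the Wasserstein distance. *Inf. Inference* 8, 2019.

[7] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.

[8] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, A. Ramdas. The power of online thinning in reducing discrepancy. *Probab. Theory Relat. Fields* 174, 2019.

[9] S. Feng, G. Mordant. Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597, 2026.

[10] J.-J. Forneron. A scrambled method of moments. Preprint, 2019.

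[11] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields* 162, 2015.

[12] N. García Trillos, A. Q. Jaffe, B. Sen. Wasserstein-Cramér-Rao theory of unbiased estimation. arXiv:2511.07414, 2025.

[13] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[14] W. Li, J. Zhao. Wasserstein information matrix. *Inf. Geom.* 6, 2023.

[15] T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.* 34, 2024.

[16] D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica* 57, 1989.

[17] Z. Niu, J. Meier, F.-X. Briol. Discrepancy-based inference for intractable generative models using quasi-Monte Carlo. arXiv:2106.11561, 2021.

[18] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10, 1958.

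[19] A. B. Owen. Halton sequences avoid the origin. *SIAM Rev.* 48, 2006.

[20] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018.

[21] Y. Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.

# Appendix

## A Additional Background

We write $\gamma$ for a standard Gaussian measure and $\gamma_Q$ for its normalised restriction to a cube $Q$. We use the following known facts.

**(F1) Koksma–Hlawka.** The integration error of a point set is at most $D^*$ times the Hardy–Krause variation of the integrand.

**(F2) Poincaré inequalities [3, 7].** Any product of log-concave laws on intervals of length $\ell$ satisfies $\mathrm{Var}(g)\le C\ell^2\,\mathbb E|\nabla g|^2$. Consequently, $\Pr(|g-\mathbb Eg|>r\ell)\le Ce^{-cr}$ for 1-Lipschitz $g$, with universal constants. Also, for locally Lipschitz $g$ and $1\le r<\infty$, $|\nabla g|\in L^r(\gamma)$ implies $g\in L^r(\gamma)$.

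**(F3) Peyre's inequality [20].** If $\mu$ has Poincaré constant $C_P$ and $g$ is a probability density with respect to $\mu$, then $W_2^2(g\mu,\mu)\le4C_P\mathrm{Var}_\mu(g)$.

**(F4) Okamoto's inequality [18].** If $N\hat q$ is binomial with parameters $N$ and $q$, then $\Pr(N(\sqrt{\hat q}-\sqrt q)^2>r)\le2e^{-r}$. Hence $\mathbb E\exp(\frac N2(\sqrt{\hat q}-\sqrt q)^2)\le3$.

**(F5) Entropy inequality.** We have $\mathbb E_\mu X\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^X$. Suppose polynomially many nonnegative functions $X_a$ of the inputs and data satisfy $\mathbb Ee^{X_a}\le3$ under MC. Applying the inequality to their maximum shows that $\max_aX_a\preceq E_n$ under Assumption 3(b).

## B Proof of Theoretical Results

Outside Appendix B.4 we take $\theta^*=0$. Let $\partial_i^*=z_i-\partial_i$ be the adjoint of $\partial_i$ in $L^2(\gamma_k)$. A vector field $w$ is *divergence-free* if $\sum_i\partial_i^*w_i=0$.

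For an antisymmetric matrix field $A$, define $(\partial^*A)_i=\sum_j\partial_j^*A_{ij}$. This field is divergence-free because the $\partial_i^*$ commute. If $A$ is smooth and compactly supported, the flow of $\partial^*A$ therefore preserves $\gamma_k$. For a scalar function $\chi$,
$$\partial^*(\chi A)=\chi\,\partial^*A-A\nabla\chi. \tag{2}$$

### B.1 Preliminary Results

We begin with the main tool. Cutting off a potential is the classical way to fragment a volume-preserving map [4]. We do this at scale $\sqrt\eta$ and combine it with conditional concentration.

**Theorem 5.** *Let $A$ be a smooth, compactly supported, antisymmetric matrix field on $\mathbb R^k$, with $|A|\le\eta$ and $|\partial^*A|\le\eta$ for some $\eta\in(0,1]$. Let $S$ be the time-one flow of $\partial^*A$. Let $\mathbf Z\sim\gamma_k^{\otimes m}$ and $S\mathbf Z=(SZ_1,\dots,SZ_m)$. For every $g:\mathbb R^{km}\to\mathbb R$ that is 1-Lipschitz in the Euclidean norm,*
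$$\Pr\big(|g(S\mathbf Z)-g(\mathbf Z)|>r\sqrt\eta\big)\le Ce^{-cr}\qquad(r>0),$$
*where $C,c>0$ depend only on $k$.*

*Proof.* Take a smooth partition of unity $(\chi_a)_{a\in\mathbb Z^k}$, with $\chi_a$ supported in $\ell(a+[-1,1]^k)$ and $|\nabla\chi_a|\le C/\ell$. Colour each $a$ by its class modulo $4$, and number the colours $1,\dots,4^k$. For each colour, the corresponding cubes $\ell(a+[-2,2)^k)$ tile $\mathbb R^k$.

Let $\chi^{j}$ be the sum of the $\chi_a$ with colour at most $j$. Let $S^j$ be the time-one flow of $\partial^*(\chi^jA)$. Each $S^j$ preserves $\gamma_k$, $S^0$ is the identity, and $S^{4^k}=S$. By (2), all these fields have norm at most $\eta(1+C/\ell)$. This is at most $\ell/4$ if we take $\ell=C'\sqrt\eta$ with $C'$ large.

We claim that $S^{j-1}z$ and $S^jz$ always lie in the same tile of colour $j$. If the trajectory defining $S^{j-1}z$ avoids all supports of colour $j$, the two trajectories coincide. Otherwise $z$ is within $\ell/4$ of one such support. Both endpoints are then within $\ell/2$ of that support, so they lie in its tile.

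Let $\bar g(\mathbf Z)$ be the conditional mean of $g(\mathbf Z)$ given the colour-$j$ tiles containing $Z_1,\dots,Z_m$. The claim gives $\bar g(S^j\mathbf Z)=\bar g(S^{j-1}\mathbf Z)$. Therefore
$$g(S^j\mathbf Z)-g(S^{j-1}\mathbf Z)=(g-\bar g)(S^j\mathbf Z)-(g-\bar g)(S^{j-1}\mathbf Z).$$
Both terms on the right have the law of $(g-\bar g)(\mathbf Z)$. Given the tiles, the coordinates of $\mathbf Z$ are independent Gaussians restricted to intervals of length $4\ell$. Apply (F2) and sum over the $4^k$ colours. ∎

**Lemma 1.** *Under Assumption 1, the decomposition (1) exists with $\xi,w,\psi$ tame, and $J$ is positive definite. Moreover, every tame divergence-free field equals $\partial^*A$ for a tame antisymmetric $A$.*

*Proof.* **Decomposition.** We treat one column $v$ of $\partial_\theta H_0$ at a time. Put $M=(Dh^\top Dh)^{-1}$, $b=Dh^\top v$ and $|x|_M^2=x^\top Mx$. By Assumption 1, $M$, $M^{-1}$ and $b$ are tame.

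Consider the Hilbert space of $g\in H^1_{\rm loc}$ with $\int|\nabla g|_M^2d\gamma<\infty$, modulo constants. The Riesz theorem gives an element $\psi$ such that
$$\int\nabla g^\top M(b-\nabla\psi)\,d\gamma=0\quad\text{for all such }g. \tag{3}$$
By elliptic regularity, $\psi$ is smooth. Then $w=M(b-\nabla\psi)$ is divergence-free, and $\xi=v-Dh\,w$ satisfies $Dh^\top\xi=\nabla\psi$.

**Tameness.** Test (3) with $g=\beta(\psi)$, where $\beta'(x)=\min(|x|,R)^a$ and $a\ge0$. Apply Cauchy–Schwarz and let $R\to\infty$ to obtain
$$\int|\psi|^a|\nabla\psi|_M^2\,d\gamma\le\int|\psi|^a|b|_M^2\,d\gamma .$$
Tame functions have all Gaussian moments. The right-hand side is thus finite if $a=0$, or if $\psi\in L^q(\gamma)$ for some $q>a$. In that case Hölder's inequality gives $\nabla|\psi|^{1+a/2}\in L^r(\gamma)$ for all $r<2$. By (F2), $\psi\in L^{q'}(\gamma)$ for all $q'<a+2$. Iterating, $\psi$ has all moments.

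It follows that the Lebesgue $L^2$ norm of $\psi$ on the unit ball about $z$ is $O(e^{\epsilon|z|^2})$ for every $\epsilon>0$. After division by the Gaussian density, (3) is an elliptic equation with tame coefficients. Apply the interior Sobolev estimates on that ball [13, Section 8.3]. They come from applying Caccioppoli's inequality to successive derivatives, so their constants are polynomial in the coefficient norms and the inverse ellipticity constant. Sobolev embedding now shows that $\psi$ is tame, and hence so are $w$ and $\xi$.

**Potential.** Let $w$ be tame and divergence-free, and let $\Lambda=\sum_i\partial_i^*\partial_i$. By Mehler's formula,
$$U(z)=\int_0^\infty e^{-r}\,\mathbb E\,w\big(e^{-r}z+\sqrt{1-e^{-2r}}\,Z\big)\,dr$$
is tame and solves $(\Lambda+1)U=w$. Since $\Lambda\partial_i^*=\partial_i^*(\Lambda+1)$, the centred function $\sum_i\partial_i^*U_i$ lies in the kernel of $\Lambda$, and so vanishes. Set $A_{ij}=\partial_jU_i-\partial_iU_j$. The relation $\partial_i\partial_j^*=\partial_j^*\partial_i+\mathbf 1_{i=j}$ gives $\partial^*A=(\Lambda+1)U=w$.

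**Positivity.** Write $w\theta=\partial^*A^\theta$, with $A^\theta$ linear in $\theta$. For a smooth cutoff $\chi$, let $S_r$ be the flow of $-\partial^*(\chi A^\theta)$. Couple $H_{r\theta}(S_rZ)$ with $h(Z)$ and let $r\to0$. Assumption 1.1 gives
$$c|\theta|\le\|\partial_\theta H_0\,\theta-Dh\,\partial^*(\chi A^\theta)\|_{L^2(\gamma)}.$$
Letting $\chi\uparrow1$ with bounded gradients yields $c^2|\theta|^2\le\theta^\top J\theta$. ∎

The next lemma is a Hellinger version of the usual dyadic transport bound; compare [11].

**Lemma 2.** *Let $k\ge2$ and $\eta\in(0,1/2]$, and put $j_0=\lceil k^{-1}\log_2(1/\eta)\rceil$. Let $\nu$ be a probability measure on a cube $\mathcal B\subset\mathbb R^k$ of side $R$. Suppose that $(\sqrt{\nu(Q)}-\sqrt{\gamma(Q)})^2\le\eta$ for all dyadic subcubes $Q$ of generation at most $j_0$. Then $W_2(\nu,\gamma_{\mathcal B})\le CRj_0\eta^{1/k}$.*

*Proof.* For a cube $Q$ of side $\ell$ and a probability density $g$ with respect to $\gamma_Q$,
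$$W_2^2(g\gamma_Q,\gamma_Q)\le C\ell^2\int(\sqrt g-1)^2d\gamma_Q. \tag{4}$$
To see this, put $a=\int(g-2)_+d\gamma_Q$. Moving $g$ to $(g\wedge2)+a$ has squared cost at most $k\ell^2a$. By (F2) and (F3), moving the latter density to $1$ has squared cost at most $C\ell^2\int(g\wedge2-1)^2d\gamma_Q$. Both integrands are at most $C(\sqrt g-1)^2$.

Let $\nu_j=\sum_Q\nu(Q)\gamma_Q$, summed over generation $j$. Apply (4) in each such cube. Use the inequality $|x|\,\big|x/|x|-y/|y|\big|\le2|x-y|$, where $x$ and $y$ list the square roots of the $\nu$- and $\gamma$-masses of its children. This gives $W_2^2(\nu_j,\nu_{j+1})\le CR^22^{(k-2)j}\eta$ for $j<j_0$. Sum the square roots, and add $W_2(\nu,\nu_{j_0})\le CR2^{-j_0}$. ∎

**Conventions.** Let $z_i^\theta=\Pi_\theta(\omega_i)$, with empirical measure $\nu^\theta$, and let $\gamma^m$ be the empirical measure of the $Z_j$. Choose centred cubes $\mathcal B_s\subset\mathbb R^s$ and $\mathcal B\subset\mathbb R^k$ whose sides are large constant multiples of $\sqrt{\log m}$. We can arrange that, with probability tending to one, every $\omega_i$ lies in $\mathcal B_s$ and every $z_i^\theta$ and $Z_j$ lies in $\frac12\mathcal B$. Deterministic estimates below are made on this event.

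Integrals of tame functions outside these cubes are $O(m^{-D})$, where $D$ can be made as large as required. We call such terms negligible. On fixed dilates of the cubes, every tame function is bounded by $m^{o(1)}$. The letter $L$ denotes a deterministic $m^{o(1)}$ quantity which may change between occurrences.

**Lemma 3.** *Under Assumptions 1–3,*
$$W_2(\nu^0,\gamma_{\mathcal B})+W_2(\gamma^m,\gamma_{\mathcal B})+W_2(\mathbb Q^m,\mathbb P_0)\preceq\delta,\qquad \sup_\theta W_2(\mathbb P_\theta^n,\mathbb P_\theta)\preceq(E_n/n)^{1/s}.$$
*For tame $g$, the error $\frac1n\sum_ig(\omega_i)-\int g\,d\gamma_s$ is $\preceq n^{-1}$ in case (a) and $\preceq\sqrt{E_n/n}$ in case (b). A $\kappa$-balanced point set satisfies (b) for large $n$, with $E_n=O(n^\kappa\log n)$, and its error is $\preceq n^{-1+3\kappa/2}$.*

*Proof.* For the inputs, the hypothesis of Lemma 2 holds with $\eta\preceq E_n/n$, both in $\mathcal B$ and in $\mathcal B_s$. In case (a), use $(\sqrt x-\sqrt y)^2\le|x-y|$ and the discrepancy bound. In case (b), use (F4) and (F5). For the data, (F4) gives $\eta\preceq1/m$. The transport bounds follow because $h$ and $H_\theta\circ\Pi_\theta$ are $L$-Lipschitz on the cubes.

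For integration in case (a), compose $g$ with the projection onto the closed cube and with $\Phi^{-1}$. Hardy–Krause variation is unchanged by coordinatewise monotone reparametrisation, so the resulting function has variation at most $L$. Now apply (F1). In case (b), apply Hoeffding's inequality and (F5) to $g\mathbf 1_{\mathcal B_s}$.

Consider a balanced point set. All its conditional densities are at most $2$. Given the earlier blocks, $N_j$ is centred, with covariance at most $2b_j\Gamma\le6b_{j+1}\Gamma$. Let $\tilde\alpha_{j+1}$ be the value of $\alpha_{j+1}$ before any reset. Then
$$\mathbb E\,\tilde\alpha_{j+1}^\top(b_{j+1}\Gamma+\lambda I)\tilde\alpha_{j+1}=\mathbb E\,N_j^\top(b_{j+1}\Gamma+\lambda I)^{-1}N_j\le6K .$$
The chain rule and $\mathrm{KL}\le\chi^2$ bound the relative entropy by $\sum_jb_j\mathbb E\,\alpha_j^\top\Gamma\alpha_j\le6KT$. By Markov's inequality, a reset occurs with probability at most $6KT/\lambda=6/T$. If there is no reset, then
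$$\Big|\sum_if(\omega_i)\Big|=\Big|N_T+\lambda\sum_{j\ge2}\alpha_j\Big|\le2+KT^3 .$$
Each of the listed sines and cosines is therefore integrated with error $\preceq n^{-1+3\kappa/2}$.

Finally, cut $g$ off smoothly between $\mathcal B_s$ and $2\mathcal B_s$, and extend it with period $2\pi\log n$. For every fixed $q$, its Fourier coefficients are at most $L(1+|a|)^{-q}$. Frequencies beyond $n^{\kappa/s}$ are negligible, and summing over the others gives the claim. ∎

### B.2 Proof of Theorem 1

Both $F$ and the quadratic in the statement are $L$-Lipschitz near $0$. Round $\theta$ towards zero on the grid $m^{-2}\mathbb Z^p$. This costs at most $L\min(t,m^{-2})\le L\delta\sqrt{t/m}$. It therefore suffices to treat the polynomially many nonzero grid points. All bounds below are uniform over them.

Let $\bar h$ be $h$ composed with the projection onto the closure of $\mathcal B$, and define
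$$\mathsf W(\nu,\mathbf Z)=W_2\Big(\bar h_\#\nu,\ \frac1m\sum_j\delta_{\bar h(Z_j)}\Big).$$
This function is $Lm^{-1/2}$-Lipschitz in $\mathbf Z$, and $F(0)=\mathsf W^2(\nu^0,\mathbf Z)$. Since $|z_i^\theta-z_i^0|\le Lt$, Lemma 3 gives $\mathsf W(\nu^\theta,\mathbf Z)\preceq\delta+t$.

**Step 1: stirring the data.** Let $\chi$ be a smooth cutoff with bounded gradient, equal to $1$ on $\mathcal B$ and supported in $2\mathcal B$. Differentiating the constant function $\theta\mapsto\mathbb Eg(\Pi_\theta(\omega))$, for test functions $g$, shows that $\bar w_0\theta$ is divergence-free. By Lemma 1, we can write $w\theta=\partial^*A^\theta$ and $\bar w_0\theta=\partial^*\bar A^\theta$, with tame potentials linear in $\theta$.

Let $S$ be the time-one flow of $-\partial^*(\chi A^\theta)$, and let $\bar S_\tau$ be the flow of $\partial^*(\chi\bar A^\theta)$. Condition on the inputs, and apply Theorem 5 with $\eta=Lt$ and $r=\log^2m$. A union bound over the grid shows that either flow changes $\mathsf W(\nu^\theta,\mathbf Z)$ by $\preceq\sqrt{t/m}$. Hence
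$$\mathsf W^2(\nu^\theta,S'\mathbf Z)-\mathsf W^2(\nu^\theta,\mathbf Z)\preceq(\delta+t)\sqrt{t/m}\qquad\text{for }S'\in\{S,\bar S_1\}. \tag{5}$$

**Step 2: expanding the cost.** Take $z=z_i^\theta$, $Z=Z_j$ and $Z'=SZ$, and put $e=h(z)-h(Z')$. Assumption 1.3 gives $|z-Z'|\le L|e|$. Also $Z=Z'+w(Z')\theta+O(Lt^2)$. By (1),
$$H_\theta(z)-h(Z)=e+\xi(z)\theta+\big[(Dh\,w)(z)-(Dh\,w)(Z')\big]\theta+O(Lt^2).$$
The term containing the bracket is $O(Lt|e|)$. The second identity in (1) gives $\xi(z)^\top e=\psi(z)-\psi(Z')+O(L|e|^2)$. Squaring, and using $t^2|e|\le t|e|^2+t^3$, we obtain
$$|H_\theta(z)-h(Z)|^2=(1+O(Lt))|e|^2+2\theta^\top\big(\psi(z)-\psi(Z')\big)+|\xi(z)\theta|^2+O(Lt^3).$$
The middle two terms have the same integral under every coupling. Since $Lt\to0$, minimising over couplings yields
$$F(\theta)=(1+O(Lt))\,\mathsf W^2(\nu^\theta,S\mathbf Z)+2\theta^\top\big(\nu^\theta(\psi)-\gamma^m(\psi\circ S)\big)+\theta^\top\nu^\theta(\xi^\top\xi)\theta+O(Lt^3).$$

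By Lemma 3, $\nu^\theta(\xi^\top\xi)-J\preceq\delta+t$. Next, $D\psi\,w$ has mean zero because $w$ is divergence-free, and $\partial_\theta(\psi\circ\Pi_\theta)|_{\theta=0}$ has mean zero because the law of $\Pi_\theta(\omega)$ is constant. Taylor expansion and Lemma 3 therefore give
$$\nu^\theta(\psi)-\gamma^m(\psi\circ S)+\Delta\preceq t(\delta+t).$$
Here we used $m^{-1/2}+\sqrt{E_n/n}\le\delta$, which holds since $k\ge2$. Together with (5),
$$F(\theta)-\mathsf W^2(\nu^\theta,\mathbf Z)-\theta^\top J\theta+2\theta^\top\Delta\preceq t(\delta+t)^2+(\delta+t)\sqrt{t/m}. \tag{6}$$
Under Assumption 3(a), $\nu^\theta=\nu^0$ and the proof is complete.

**Step 3: additional inputs.** Suppose Assumption 3(b) holds. Put $R(\tau)=\mathsf W^2(\nu^{\tau\theta},\bar S_\tau\mathbf Z)$ for $0\le\tau\le1$. By (5) and (6), it remains to prove
$$R(1)-R(0)\preceq t(\delta+t)^2. \tag{7}$$
All points move by at most $Lt$, so $\sup_\tau\sqrt{R(\tau)}\preceq\delta+t$.

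The function $R$ is a minimum of smooth functions indexed by the vertices of the transport polytope. It is therefore Lipschitz, and wherever it is differentiable its derivative equals that of any minimising function. Let $\pi$ be the first optimal vertex in a fixed enumeration. Write $z_i=z_i^{\tau\theta}$, $Z_j'=\bar S_\tau Z_j$ and $e_{ij}=\bar h(z_i)-\bar h(Z_j')$. The velocities of the points are
$$\dot Z_j'=\bar w_0(Z'_j)\theta,\qquad \dot z_i=\big(\bar w_{\tau\theta}(z_i)+\beta_i\big)\theta,\qquad \beta_i=(\partial_\theta\Pi)_{\tau\theta}(\omega_i)-\bar w_{\tau\theta}(z_i).$$
We have $|Dh(z_i)\bar w_{\tau\theta}(z_i)-Dh(Z_j')\bar w_0(Z_j')|\le L(|e_{ij}|+t)$. Hence
$$|R'(\tau)|\le Lt\big(R+t\sqrt R\big)+2\Big|\sum_ic_i^\top\beta_i\theta\Big|,\qquad c_i=Dh(z_i)^\top\sum_j\pi_{ij}e_{ij}. \tag{8}$$
By Cauchy–Schwarz, $\sigma^2:=\sum_i|c_i|^2\le LR/n$.

Under MC, condition on $(z_i)_i$ and $\mathbf Z$. The $c_i$ are then fixed, while the $\beta_i$ are independent and centred. Put $\tilde\beta_i=\beta_i\mathbf 1_{\mathcal B_s}(\omega_i)$, which is bounded by $L$. Let $\mu_i$ be its conditional mean given $z_i$ under MC. Define
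$$X_\tau=\frac{\sum_ic_i^\top(\tilde\beta_i-\mu_i)\theta}{Lt\sigma},\qquad V_\tau^2=\sum_i|\mu_i|^2,$$
with $X_\tau=0$ if $\sigma=0$.

For $L$ large enough, Hoeffding's inequality gives $\mathbb Ee^{X_\tau^2}\le3$ under MC. Jensen's inequality gives the same bound for $\exp\int_0^1X_\tau^2d\tau$. By (F5), $\int_0^1X_\tau^2d\tau\preceq E_n$ under the actual input law, uniformly over the grid.

Each $\mu_i$ is a function of $\omega_i$ alone, and its second moment under $\gamma_s$ is negligible. Since the marginal densities are at most $2$, Markov's inequality gives $\int_0^1V_\tau^2d\tau\preceq1$, again uniformly over the grid.

On our event $\beta_i=\tilde\beta_i$, so the sum in (8) is at most $Lt\sigma(|X_\tau|+V_\tau)$ in absolute value. Integrating (8) gives
$$R(1)-R(0)\preceq t(\delta+t)\big(\delta+t+\sqrt{E_n/n}\big),$$
which implies (7). ∎

### B.3 Proof of Theorems 2 and 3 and Corollary 1

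**Theorem 2.** Fix a constant $C$, and consider all $\theta$ with $F(\theta)\le F(0)+C/m$. By Proposition 1 and Lemma 3, there is $c>0$ such that all of them satisfy $t\le m^{-c}$, with probability tending to one. Theorem 1 and positivity of $J$ then give
$$t^2\preceq t|\Delta|+t\delta^2+t^3+\delta\sqrt{t/m}+t^{3/2}m^{-1/2}+m^{-1}.$$
The term $t^3$ can be absorbed on the left. Since $\delta^{2/3}m^{-1/3}\le\delta^2+m^{-1/2}$, we conclude that
$$t\preceq|\Delta|+\delta^2+m^{-1/2} \tag{9}$$
uniformly over this sublevel set. The data contribute $O_P(m^{-1/2})$ to $\Delta$, and Lemma 3 bounds the contribution of the inputs. This gives all three rates. ∎

**Theorem 3.** Put $N=m$ in part 1 and $N=n\wedge m$ in part 2. In both cases, $\delta^2\le N^{-1/2-c}$ eventually for some $c>0$, and $\Delta=O_P(N^{-1/2})$. By (9), both $\hat\theta$ and $J^{-1}\Delta$ lie in the ball $t\le N^{-1/2+c'}$ with probability tending to one, for any $c'>0$.

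For small $c'$, the remainder in Theorem 1 is $o_P(1/N)$ on this ball. Writing $|x|_J^2=x^\top Jx$, we have uniformly there
$$F(\theta)-F(0)=|\theta-J^{-1}\Delta|_J^2-|J^{-1}\Delta|_J^2+o_P(1/N). \tag{10}$$
Hence every minimiser up to error $o_P(1/m)$ equals $J^{-1}\Delta+o_P(N^{-1/2})$.

In part 1, Lemma 3 shows that the input error in $\Delta$ is $o_P(m^{-1/2})$. In part 2, $\Delta$ is a difference of independent IID averages. The central limit theorem gives both limits.

Finally, apply the same argument to the injective generator $H_\theta\circ\Phi^{-1}$ with $m^6$ QMC points. By Lemma 3, its loss is uniformly within $o_P(1/m)$ of $W_2^2(\mathbb P_\theta,\mathbb Q^m)$. Thus $\hat\theta^\infty$ is an approximate minimiser, and it has the same expansion as $\hat\theta$ in part 1. ∎

**Corollary 1.** By (9) and (10), the acceptance region lies between two ellipsoids $\{m|\theta-\hat\theta|_J^2\le b\pm o_P(1)\}$. The prior density is asymptotically constant on them, which gives the result. ∎

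### B.4 Proof of Theorem 4 and Proposition 2

**Theorem 4.** Let $h(z)=(2z,|z|^2-1)/(1+|z|^2)$, the inverse stereographic projection onto the unit sphere in $\mathbb R^{k+1}$. Take $H_\theta=\theta h$, $\Theta=[1/2,2]$ and $\theta^*=1$. Then $W_2(\mathbb P_\theta,\mathbb P_1)=|\theta-1|$ and
$$|h(z)-h(z')|=\frac{2|z-z'|}{\sqrt{(1+|z|^2)(1+|z'|^2)}},$$
so Assumption 1 holds.

For unit vectors, $|\theta x-y|^2=(\theta-1)^2+\theta|x-y|^2$. For any points and weights, it follows that $F(\theta)=(\theta-1)^2+\theta F(1)$. Therefore $|\hat\theta-1|=\frac12\min(1,F(1))$.

The law $\mathbb P_1$ has bounded density on the sphere, so a ball of radius $r$ has mass at most $Cr^k$. Choose $r$ with $C(n\wedge m)r^k=1/4$. If $n\le m$, each observation lies within $r$ of the simulated cloud with probability at most $1/4$. If $m<n$, each simulated point lies within $r$ of the data with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the mass must travel a distance of at least $r$. On this event $F(1)\ge r^2/2$. ∎

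**Proposition 2.** For $\omega=(z,\zeta)\in\mathbb R^3\times\mathbb R$, take the output $z+\theta(1,\zeta,0)$, with $\Theta=[-1,1]$ and $\theta^*=0$. Assumptions 1 and 2 hold with
$$H_\theta(z)=\big(z_1+\theta,\sqrt{1+\theta^2}\,z_2,z_3\big),\qquad \Pi_\theta(z,\zeta)=\Big(z_1,\frac{z_2+\theta\zeta}{\sqrt{1+\theta^2}},z_3\Big),\qquad \bar w_\theta=0 .$$
The statement about MC follows from Theorem 3.

Take a QMC point set of size $m/2$, together with its reflection in the last coordinate. The union is a QMC point set, with Gaussian inputs $(z_i,\pm\zeta_i)$. Its first three coordinates also form a QMC point set, so Lemma 3 gives $F(0)\preceq m^{-2/3}$.

At $\theta=0$, an optimal permutation matches the two copies of $z_i$ to observations which we label $y_i$ and $y_i'$. Set
$$B=\frac1m\sum_{i\le m/2}|\zeta_i|\,|y_{i2}-y'_{i2}|,\qquad M=1+\frac2m\sum_{i\le m/2}\zeta_i^2=O(\log m).$$
Keep these pairs, and choose the better assignment within each pair. For some real number $\beta$, this gives
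$$F(\theta)\le F(0)+\beta\theta-2B|\theta|+M\theta^2 .$$
Take $|\theta|=B/M=o_P(1)$, with the sign for which $\beta\theta\le0$. Then $\min F\le F(0)-B^2/M$. On the other hand, the triangle inequality gives $F(\theta)\ge F(0)-2|\theta|\sqrt{MF(0)}$. Hence
$$|\hat\theta|\ge\frac{B^2}{2M^{3/2}\sqrt{F(0)}}. \tag{11}$$

It remains to bound $B$ from below. Fix $\epsilon>0$. Since $F(0)\preceq m^{-2/3}$, all but $o_P(m)$ pairs satisfy $|y_i-y_i'|\le m^{-1/3+\epsilon}$. Among all pairs of observations, the expected number that are this close and also have second coordinates within $m^{-1/3-3\epsilon}$ is $O(m^{1-\epsilon})$. By equidistribution, at least half of the $|\zeta_i|$ eventually exceed $1/2$. Thus $B\ge cm^{-1/3-3\epsilon}$ with probability tending to one.

By (11), $|\hat\theta|\ge m^{-1/3-7\epsilon}$ with probability tending to one. Since $\epsilon$ is arbitrary, the result follows. ∎
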